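# Automata Learning with Unary Operations on Data: A Growth Dichotomy under a Cryptographic Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning tools can find abstractions automatically for components that compare data values for equality, but real components also compute with their data. In this article, we ask for which known unary operations learning remains feasible. We fix the interface and the number of state variables, and require a model that is exact on all input sequences up to a given length. For data types with an effective homogeneity property, we show that such a model can be learned in polynomial time if the number of distinguishable tuples grows polynomially with the depth of terms. Assuming pseudorandom functions in NC¹, we prove the converse for homogeneous data types whose operations are injective and satisfy a rigidity condition. The converse holds already for machines that store only the first and last value of each parameter. This classifies two families of data types with equality tests: scalarsets acted on freely by a finitely generated group with a polynomial-time word problem, and rational vectors with invertible affine operations. In both, under the same assumption, learning takes polynomial time exactly when the group of operations is virtually nilpotent.

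## 1 Introduction

Active automata learning builds a model of a component from experiments and counterexamples [3]. When messages carry data, it depends on a *mapper* that reduces the concrete messages to a few abstract ones. Aarts, Heidarian, Kuppens, Olsen and Vaandrager [2] showed that mappers can be found automatically, by counterexample-guided refinement. Their tool Tomte handles scalarset Mealy machines, which test data for equality, apply no operations, and store only the first and last value of each parameter. They expected that the storage restriction could be lifted, and that the approach would extend to simple or known operations on data.

The storage restriction was lifted for equality in [1], and Moerman et al. [17] treat other symmetries through nominal automata. Operations have proved more difficult. The framework of Cassel et al. [6] is parametric in a theory of the data, and has been applied to the sequence numbers of TCP [8]. Its tree queries may need a number of tests that is exponential in the length of a suffix, a cost that recent work reduces considerably in practice [7, 9]. Groz et al. [12] use genetic programming to infer guards over the last values of parameters. These results do not say which operations admit an efficient learner and which do not.

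In this article, we answer that question for a large class of data types with unary operations. The answer is *growth*. Count the tuples of a fixed length that can be told apart by guards with terms of depth $r$.

- If this number is polynomial in $r$, and the data type is effectively homogeneous, then machines with any storage discipline can be learned in polynomial time (Theorem 1).
- If it is not, and the data type is also rigid, then even machines with the storage discipline of Tomte cannot, provided that pseudorandom functions exist in NC¹ (Theorems 2 and 3).

Throughout, the interface, the number of variables and the depth of the terms in the target are constants. The model must be exact up to a given input length, and the running time is polynomial in that length.

For groups of operations, Gromov's theorem [11] makes the criterion algebraic. For free actions of groups with a polynomial-time word problem, and for affine maps on rational vectors, both with equality tests, the learnable cases are those in which the group has a nilpotent subgroup of finite index (Theorems 4 and 5). Thus incrementing is learnable and doubling is learnable, but the two together are not, although some noncommuting operations are. For free actions, our hard machines are easy to learn once a suitable small mapper is supplied. The intractable step is therefore the one that [2] set out to automate.

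Several ingredients are known. We analyze counterexamples in the manner of Rivest and Schapire [20]. Learning up to a length bound was studied by Ipate [13]. Our homogeneity condition is a depth-bounded, effective relative of the extendability conditions of [6]. The lower bound lets an automaton read many copies of one string, following Pitt and Warmuth [19] and Kearns and Valiant [14], and it renders queries useless, following Angluin and Kharitonov [4]. Where they use signatures, we use a few data values. Growth also governs the streaming complexity of word problems [16]. We know of no earlier characterization of learnability by growth.

Our results have limits. We do not classify data types that fail homogeneity or rigidity. Predicates may have any arity, but operations are unary. For the storage discipline of Tomte our hypotheses are machines with the same discipline. For arbitrary storage they are Mealy machines given by polynomial-time programs.

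## 2 Mealy Machines with Operations on Data

**Definition 1 (Data type).** A *data type* $\mathcal D$ consists of a nonempty set $D$ of values and finitely many constants, operations $D\to D$, and predicates of any arity, including equality. Values are encoded as strings, and the operations and predicates are computable in polynomial time.

To account for the length of encodings, we assume a *size* $\|X\|$ for finite sets $X$ of encoded values, with three properties:

- it is monotone, and $\|X\cup Y\|\le\|X\|+\|Y\|$;
- it grows by $O(1)$ when the image of an element under an operation is added;
- on single values it is polynomially related to the length of the encoding.

For integers and strings we take the largest length. The size of a tuple or word is that of its set of values.

A *term* is a variable or constant to which a sequence of operations is applied. The length of that sequence is its *depth*. An *atom* applies a predicate to terms, and has the largest depth of these terms. A *guard* is a Boolean combination of atoms. A *signature* $\Sigma$ is a finite set of input and output primitives, each with its own tuple of parameters.

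**Definition 2 (Machine).** A *machine* $\mathcal S$ over $\mathcal D$ and $\Sigma$ has finitely many locations, each with a tuple of variables, and an initial location without variables. A transition $\langle l,e(p),g,\varrho,\omega,l'\rangle$ consists of a source $l$, an input primitive $e$ with parameters $p$, a guard $g$, a tuple of terms $\varrho$ that gives the values of the variables of the target $l'$, and an output primitive applied to terms, $\omega$. All terms are over $p$ and the variables of $l$. For each location, valuation and input, exactly one transition has a true guard.

The machine has *width* $k$ if $k\geq 1$ bounds the number of variables of each location, the number of parameters of each primitive, and the depth of all terms. It is *restricted* if its variables always hold precisely the first and the last value of each input parameter that has occurred.

A machine defines a deterministic Mealy machine, whose states are pairs of a location and a tuple of values.

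*Example 1.* Let $\mathsf{Seq}$ be the integers with constant $0$, operations $x+1$ and $x-1$, and predicates $=$ and $<$. Consider a receiver that stores $v:=p$ on input $\mathsf{Open}(p)$. On input $\mathsf{Data}(q)$ with $q=v+1$, it stores $v:=q$ and answers $\mathsf{Ack}(q+1)$. For other $q$ it answers $\mathsf{Ack}(v+1)$. This machine has width 1. It is not restricted, since $v$ holds the last *accepted* value.

## 3 Inference and Growth

### 3.1 Inference up to a Horizon

A teacher holds a machine $\mathcal S$ of width $k$ with $n$ locations. The learner knows $\mathcal D$, $\Sigma$, $k$ and a *horizon* $m\geq 1$, and may ask two kinds of queries.

- An *output query* is an input word. The teacher returns the outputs of $\mathcal S$ on that word.
- An *equivalence query* is a hypothesis, that is, a string that a fixed polynomial-time evaluator interprets as a deterministic Mealy machine. The teacher answers *yes* if the hypothesis agrees with $\mathcal S$ on all input words of length at most $m$. Otherwise it returns such a word on which they differ.

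A class of machines is *learnable* if some learner obtains the answer *yes*, and its running time is at every moment polynomial in $n$, $m$ and the encoding length of the largest counterexample so far. Our learner is deterministic. Our lower bounds also cover randomized learners that succeed with probability $2/3$. We call $\mathcal D$ *learnable* if, for all $\Sigma$ and $k$, the machines of width $k$ over $\mathcal D$ and $\Sigma$ are learnable. The polynomial may depend on $\mathcal D$, $\Sigma$ and $k$.

### 3.2 Growth

For tuples $a,b$ of equal length, write $a\equiv_r b$ if they satisfy the same atoms of depth at most $r$.

**Definition 3 (Growth).** Let $\gamma_k(r)$ be the number of classes of $\equiv_r$ on $D^k$. The data type has *polynomial growth* if each $\gamma_k$ is bounded by a polynomial. Let $B(r)$ be the set of maps $D\to D$ that are compositions of at most $r$ operations, and let $\beta(r)=|B(r)|$.

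The proofs in [2] use automorphisms of scalarsets to move an experiment to other values. We need only a bounded version of this symmetry.

**Definition 4 (Homogeneity).** A data type is (effectively) *homogeneous* if for every $k$ there are a polynomial $R$ and a polynomial-time algorithm for the following task. The input is a number $M\geq1$ in unary, tuples $a\equiv_{R(M)}b$ of length at most $k$, and a tuple $u$ of length at most $M$. The output is a tuple $x$ with
$$(a,u)\equiv_M(b,x)\qquad\text{and}\qquad\|x\|\le\|b\|+R(M).$$

**Definition 5 (Rigidity).** A data type is *rigid* if its operations are injective and there is a satisfiable guard $\psi$ with the following property. If $a$ satisfies $\psi$, and $f,g,h$ are compositions of operations with $g(f(a))=h(f(a))$ componentwise, then $g=h$ as maps.

Suppose that the operations are injective and that, as in a scalarset, every value can be mapped to every other by an automorphism. Then the data type is rigid with $\psi(x)=\mathsf{true}$, since two compositions that agree on one value agree everywhere. Nonconstant affine operations on numbers are rigid with $\psi=(x_1\ne x_2)$.

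*Example 2.* In $\mathsf{Seq}$, count $0$ as an entry of every tuple. Then $a\equiv_r b$ iff the differences between corresponding entries agree after truncation to $[-2r-1,2r+1]$. So $\mathsf{Seq}$ has polynomial growth.

It is homogeneous with $R=(M+1)(2M+1)$. The entries of $a$ cut the line into intervals. If an interval has the same length for $b$, we copy the entries of $u$ that lie in it. If not, both lengths exceed $R$, so some gap between consecutive entries in it exceeds $2M$. We shrink all such gaps to $2M+1$ and let one of them absorb the slack. In the two unbounded intervals we only shrink.

### 3.3 The Dichotomy

Our lower bounds use a standard assumption, which follows for instance from the decisional Diffie–Hellman assumption [18].

**Assumption PRF.** There are keyed functions $F:\{0,1\}^\lambda\to\{0,1\}$, computed by circuits of fan-in two and depth $O(\log\lambda)$, such that no family of polynomial-size oracle circuits distinguishes $F$ with a random key from a random function with non-negligible advantage.

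**Theorem 1.** *Every homogeneous data type of polynomial growth is learnable. If the target is known to be restricted, the hypotheses can be taken to be restricted machines over the same data type, with polynomially many locations and guards of polynomial size.*

**Theorem 2.** *Assume PRF, and let $\mathcal D$ satisfy one of the following conditions.*

*(a) $\mathcal D$ is rigid and $\beta$ is not polynomially bounded.*

*(b) $\beta$ is polynomially bounded, some $\gamma_k$ is not, and every class of $\equiv_r$ on $D^k$ has a member of size polynomial in $r$.*

*Then, for some signature and width, the restricted machines over $\mathcal D$ are not learnable.*

We prove these theorems in Sections 4 and 5. Together they give our main result.

**Theorem 3.** *Assume PRF, and let $\mathcal D$ be homogeneous and rigid. The following are equivalent:*

1. *$\mathcal D$ has polynomial growth;*
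2. *$\mathcal D$ is learnable;*
3. *for every signature and width, the restricted machines over $\mathcal D$ are learnable.*

*Proof.* Theorem 1 gives (1) ⇒ (2), and (2) ⇒ (3) is trivial. Suppose that (1) fails. If $\beta$ is not polynomially bounded, Theorem 2(a) applies. Otherwise Theorem 2(b) applies, because Definition 4 with $a$ and $b$ empty and $M=r+k$ provides a small member of each class. ∎

## 4 Counterexample-Guided Refinement under Polynomial Growth

Let $\mathcal D$ be homogeneous and of polynomial growth, and fix $\Sigma$ and $k$. Put $M=km$ and $R=R(M)$. We may assume $R\ge k$, since the polynomial in Definition 4 can always be enlarged.

We evaluate terms on an input word by evaluating them on its tuple of values. For words of length at most $m$, write $x\equiv u$ if they have the same sequence of primitives and their tuples of values are related by $\equiv_M$. Let $l(u)$ be the location that $\mathcal S$ reaches on $u$.

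**Lemma 1.** *For each word $u$ of length at most $m$ there is a tuple $\pi_u$ of terms of depth at most $k|u|$ such that every $x\equiv u$ leads $\mathcal S$ to the state $(l(u),\pi_u(x))$.*

*Proof.* Use induction on $|u|$. Corresponding prefixes of $x$ and $u$ are equivalent, so before the last input both words have reached the same location, with values given by the same terms. Substituting these terms into the guards gives atoms of depth at most $k|u|\le M$. Hence both words take the same transition. Substituting the terms into its update gives $\pi_u$. ∎

**Lemma 2.** *Given a tuple $a$ and a number $r$ in unary, one can compute in polynomial time a term of minimal depth for each value that terms of depth at most $r$ take on $a$, and a guard that defines the $\equiv_r$-class of $a$.*

*Proof.* If $g,h\in B(r)$ and $g(y)\ne h(y)$, then the atom $x_2=g(x_1)$ separates $(y,g(y))$ from $(y,h(y))$. So each entry and each constant generates at most $\gamma_2(r)$ values. Breadth-first search finds these values and a term for each.

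For the guard, take all atoms and negated atoms on the chosen terms that hold for $a$. Add the equations that identify each variable, each constant, and each $o(t)$ with the chosen term of the same value, where $o$ is an operation and $t$ a chosen term of depth below $r$. By induction on depth, these equations force every term of depth at most $r$ to equal its chosen term. So the conjunction defines the class. ∎

Let $\Pi(u)$ be the set of tuples of at most $k$ terms from the list that Lemma 2 gives for $u$ and $r=M$. Its cardinality is bounded by a polynomial $P$ in $m$. We call $\pi\in\Pi(u)$ *correct* if $\pi(u)=\pi_u(u)$. A correct tuple exists. Since correctness is expressed by atoms of depth at most $M$, a correct tuple satisfies $\pi(x)=\pi_u(x)$ for all $x\equiv u$. The learner does not know which tuples are correct.

The learner maintains a set $U$ of words, a set $\Theta$ of $\equiv_R$-classes of tuples of length at most $2k$, and a set of banned rules. The set $\Theta$ plays the part of the abstraction table of [2].

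**Definition 6 (Rule).** A *rule* has the form
$$(u,\pi,e,\theta)\ \to\ (\omega,\varrho,u',\pi').$$
Here $u,u'\in U$ with $|u'|=|u|+1$, $\pi\in\Pi(u)$, $\pi'\in\Pi(u')$, $e$ is an input primitive, and $\theta\in\Theta$. The output $\omega$ and the update $\varrho$ are as in a machine of width $k$, with one variable for each entry of $\pi$ and each parameter of $e$.

Intuitively, a rule claims that $\pi$ lists what the target remembers after $u$, and that an input of kind $(e,\theta)$ brings the target to the location of $u'$.

**Definition 7 (Hypothesis).** The states of the hypothesis $\mathcal H$ are pairs $(u,x)$ with $u\in U$ and $x\equiv u$. The initial state is $(\epsilon,\epsilon)$. A rule as above is *enabled* in $(u,x)$ for input $e(d)$ if it is not banned and
$$(\pi(x),d)\in\theta\qquad\text{and}\qquad b:=\varrho(\pi(x),d)\ \equiv_R\ \pi'(u').$$
The hypothesis applies the first enabled rule, in some fixed order. It outputs $\omega(\pi(x),d)$ and moves to $(u',x')$. The word $x'$ has the primitives of $u'$, and its values are computed by Definition 4 so that $(\pi'(u'),u')\equiv_M(b,x')$. If no rule is enabled, $\mathcal H$ is *stuck*, and it outputs a special symbol from then on.

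Note that $x'\equiv u'$ and $\pi'(x')=b$. Thus, after each input, the hypothesis replaces the history by a stored word, adapted so that it carries the values that seem to matter.

**Algorithm 1.** Start with $U=\{\epsilon\}$, $\Theta=\emptyset$ and no banned rules. As long as the teacher answers $\mathcal H$ with a counterexample $i_1\cdots i_h$, run $\mathcal H$ on it and do the following.

1. Suppose that $\mathcal H$ gets stuck in $(u,x)$ on input $e(d)$. If, for some $\pi\in\Pi(u)$, the class of $(\pi(x),d)$ is not in $\Theta$, add it. Otherwise add the word $x\,e(d)$ to $U$.
2. Suppose that $\mathcal H$ does not get stuck. Let $(u_j,x_j)$, for $0\le j\le h$, be its states, and let $o_1\cdots o_h$ be its outputs. Using output queries, form the word $\sigma_j$ that consists of $o_1\cdots o_j$ followed by the last $h-j$ outputs of $\mathcal S$ on $x_j\,i_{j+1}\cdots i_h$. Find $j$ with $\sigma_{j-1}\ne\sigma_j$, and ban the rule used in step $j$.

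The index in case 2 exists, because $\sigma_0$ is the output of $\mathcal S$ on the counterexample and $\sigma_h$ is that of $\mathcal H$.

Call a rule *sound* if $\pi$ and $\pi'$ are correct and $\mathcal S$ has a transition $\langle l(u),e(p),g,\varrho,\omega,l(u')\rangle$ whose guard holds on $\theta$. Since $R\ge k$, each guard of $\mathcal S$ is constant on each class.

**Lemma 3.** *No sound rule is ever banned.*

*Proof.* Suppose that step $j$ uses a sound rule. By Lemma 1, the word $x_{j-1}$ leads $\mathcal S$ to $(l(u),\pi(x_{j-1}))$. From there, input $i_j$ produces output $o_j$ and state $(l(u'),b)$. By Lemma 1 again, $x_j$ leads to $(l(u'),\pi'(x_j))$, which is the same state. Hence $\sigma_{j-1}=\sigma_j$. ∎

Let $\tau=\sum_{j\le 2k}\gamma_j(R)$. This is polynomial in $m$.

**Lemma 4.** *Every word that the algorithm adds to $U$ is new, and $|U|\le(m+1)n\tau$.*

*Proof.* Let the *profile* of a word consist of its length, the location it reaches, and the $\equiv_R$-class of the tuple stored there. Added words have length at most $m$, so it suffices to show that each has a new profile.

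Suppose that $y=x\,e(d)$ is added when $\mathcal H$ is stuck in $(u,x)$, and that $u'\in U$ has the same profile as $y$. Take correct $\pi\in\Pi(u)$ and $\pi'\in\Pi(u')$. The class $\theta$ of $(\pi(x),d)$ is in $\Theta$, since otherwise no word would have been added. Let $\omega$ and $\varrho$ belong to the last transition of $\mathcal S$ on $y$.

The rule $(u,\pi,e,\theta)\to(\omega,\varrho,u',\pi')$ is sound, so it is not banned. The tuple stored after $y$ is $\varrho(\pi(x),d)$, and the tuple stored after $u'$ is $\pi'(u')$. These are related by $\equiv_R$, as the profiles agree. So the rule is enabled, a contradiction. ∎

*Proof of Theorem 1.* Each counterexample adds a class, adds a word, or bans a new rule. There are at most $\tau$ classes and $(m+1)n\tau$ words. There are only constantly many choices of $e$, $\omega$ and $\varrho$, so there are $O(|U|^2P^2\tau)$ rules. Hence the teacher answers *yes* after polynomially many rounds.

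It remains to bound the size of values. If the counterexamples have size at most $L$, Definition 4 gives
$$\|x_j\|\le\|b\|+R\le\|x_{j-1}\|+L+O(M)+R.$$
This bound does not involve the size of the stored word $u'$. So all words and tuples that occur have size $O(m(L+M+R))$. By Lemma 2 and Definition 4, evaluating $\mathcal H$ and executing a round take polynomial time.

If the target is restricted, let $\Pi(u)$ contain only the tuple that selects the first and last values. Admit only rules in which $\varrho$ is the corresponding update and $u'$ contains the same parameters as $u$ followed by $e$. The rule used in Lemma 4 is of this form, so the analysis is unchanged.

By induction on the input, $\pi(x)$ is now the tuple of first and last values of the word actually read. The choice of rule and the output depend on $x$ only through this tuple. So $\mathcal H$ is a restricted machine whose locations are the words in $U$, together with constantly many sinks. Lemma 2 provides its guards. ∎

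## 5 When No Abstraction Can Be Found

A small automaton can evaluate a pseudorandom function if it is given many copies of the argument. This does not make automata hard to learn, since a learner may submit copies that differ. We will use a constant number of data values to force all copies to be equal.

Let $\Sigma_K$ have inputs $\mathsf{Set}_1(p_1),\ldots,\mathsf{Set}_K(p_K)$, $\mathsf{Bit}_0$ and $\mathsf{Bit}_1$, and outputs $\mathsf{Nil}$, $\mathsf{Out}_0$ and $\mathsf{Out}_1$. Let $v_i$ hold the last value of $p_i$.

**Definition 8 (Reader).** A *reader* with $K$ variables is an acyclic graph with an entry and an exit, in which every node lies on a path from entry to exit. Each edge carries an input primitive of $\Sigma_K$ and a guard of depth at most $K$, over $v_1,\ldots,v_K$ and the parameter of the primitive. Edges that leave the same node carry different primitives. All paths from entry to exit have the same number of $\mathsf{Bit}$ edges.

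Variable $v_i$ is *kept* if $\mathsf{Set}_i$ occurs on no edge. A *pass* is an execution from entry to exit in which all guards hold, and its *message* is its sequence of bits. We require that passes with the same values of the kept variables have the same message.

We speak of a *$(\lambda,N)$-reader* if there are at most $\lambda$ nodes and at least $N$ messages $z$ with the following property. There are values $a_z$ for the kept variables and an input word $u_z$, together of size at most $\lambda$, such that $u_z$ is a pass with message $z$ from every valuation that extends $a_z$.

A reader can carry out an assignment $v_i:=t$ by demanding the input $\mathsf{Set}_i(p_i)$ with guard $p_i=t$. It can test a condition on its variables by attaching it to an input that sets a spare variable.

*Example 3.* Add doubling to $\mathsf{Seq}$. A reader keeps $v_1$ and sets $v_2:=0$. For each of $s$ bits it doubles $v_2$, and then increments $v_2$ if the bit is 1. Finally it tests $v_2=v_1$. The only possible message is the binary expansion of $v_1$, so this is an $(O(s),2^s)$-reader.

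**Lemma 5.** *Assume PRF. Suppose that there is a $K$ such that, for every $c$, there are $(\lambda,\lambda^c)$-readers with $K$ variables for infinitely many $\lambda$. Then the restricted machines of width $2K$ over $\Sigma_K$ are not learnable.*

*Proof.* By Barrington's theorem [5], each keyed function $F$ is computed by a program with five states and $J=\lambda^{O(1)}$ instructions. Each instruction looks at one fixed bit of the argument and updates the state accordingly, and the final state determines the value. By padding, $J$ does not depend on the key. We pad messages with zeros to length $\lambda$.

Given a reader, define a restricted machine $\mathcal S_F$ as follows. It first expects $\mathsf{Set}_1,\ldots,\mathsf{Set}_K$, with arbitrary values. It then expects $J$ passes. During pass $j$ it executes instruction $j$ on the message of that pass, keeping the state of the program in its location. It finally expects $\mathsf{Bit}_0$, and answers $\mathsf{Out}_0$ or $\mathsf{Out}_1$ according to the result. All other outputs are $\mathsf{Nil}$. An unexpected input or a false guard leads to a sink.

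This machine has $O(J\lambda)$ locations. The kept variables do not change between passes, so all $J$ passes of a completed run have the same message $z$, and the result is $F(z)$. Hence any output query can be answered from the reader, the number $J$, and one call to $F$.

Choose $N=\lambda^c$ messages as in Definition 8. The *test word* of $z$ sets the kept variables to $a_z$ and the others to a fixed value, repeats $u_z$ exactly $J$ times, and ends with $\mathsf{Bit}_0$. Let the horizon be $m=K+J\lambda+1$.

Suppose that a learner exists. When its counterexamples are test words, it takes at most $T=\lambda^{c_0}$ steps for large $\lambda$, where the integer $c_0$ does not depend on $c$. Take $c=c_0+1$.

We build a distinguisher that has the reader and the test words as advice. It runs the learner for $T$ steps and answers output queries with its oracle. On an equivalence query, it evaluates the hypothesis on all test words. If the hypothesis is right on at least three quarters of them, it accepts. Otherwise it returns a test word on which the hypothesis is wrong. If it has not accepted after $T$ steps, it rejects. This takes polynomial time.

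If the oracle is a keyed function, the learner sees a legitimate teacher for $\mathcal S_F$, so the distinguisher accepts with probability at least $2/3$. If the oracle is a random function, Hoeffding's inequality shows that a fixed hypothesis is right on three quarters of the test words with probability at most $e^{-N/8}$. The learner can write down fewer than $2^{T+1}$ binary strings. So the distinguisher accepts with probability at most $2^{T+1}e^{-N/8}$, which tends to 0. This holds for infinitely many $\lambda$, and contradicts PRF. ∎

Example 3 relies on the uniqueness of binary expansions. In general, one map has many descriptions as a composition, and a small reader has no evident way to recognize a preferred one. The next lemma avoids this problem.

**Lemma 6.** *Let $\mathcal D$ be rigid. For every $r$ there are $g_1,\ldots,g_s\in B(r)$, with $s=O(r)$ and $2^s\ge\sqrt{\beta(r)}$, such that the maps*
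$$g_z=g_s^{z_s}\circ\cdots\circ g_1^{z_1},\qquad z\in\{0,1\}^s,$$
*are pairwise different.*

*Proof.* Start with $s=0$, and extend the sequence as long as $4^s<\beta(r)$. By rigidity, each equation $f\circ g_z=g_{z'}$ has at most one solution $f\in B(r)$. There are $4^s$ such equations, so some $f\in B(r)$ solves none of them. As $f$ is injective, the maps $f\circ g_z$ are pairwise different as well. Put $g_{s+1}=f$. The process stops with $4^s\ge\beta(r)$, and $s=O(r)$ because $\beta(r)=2^{O(r)}$. ∎

*Proof of Theorem 2.* (a) Use kept tuples of variables $x$ and $y$ and a further tuple $w$, each as long as the tuple of variables of $\psi$. The reader tests $\psi(x)$ and assigns $w:=x$. For $i=1,\ldots,s$ it reads a bit $z_i$, and if $z_i=1$ it applies $g_i$ to $w$, one operation and one component at a time. Finally it tests $w=y$.

A pass with message $z$ shows that $\psi(x)$ holds and that $g_z(x)=y$. By rigidity this determines the map $g_z$, and by Lemma 6 it determines $z$. So we have a reader.

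Fix a tuple $a$ that satisfies $\psi$. Every $z$ has a pass with $x=a$ and $y=g_z(a)$. The number of nodes and the size of the values are $O(r^2)$, and there are at least $\sqrt{\beta(r)}$ messages. Since $\beta$ is not polynomially bounded, Lemma 5 applies.

(b) Since $\beta$ is polynomially bounded, there are only $r^{O(1)}$ inequivalent atoms of depth at most $r$ in $k$ variables. The reader keeps $k$ variables. For each of these atoms in turn, it computes the arguments in further variables, one operation at a time. It then demands $\mathsf{Bit}_1$ if the predicate holds and $\mathsf{Bit}_0$ if not.

The kept variables determine the message, and the $\gamma_k(r)$ classes give different messages. Each class has a small member, so this is an $(r^{O(1)},\gamma_k(r))$-reader with a constant number of variables. Lemma 5 applies again. ∎

The dichotomy also holds when equivalence queries are approximated by random testing, as they are in Tomte. Suppose that the learner draws words of length at most $m$ from an unknown distribution, and must be right with high probability on a fresh word. Theorem 1 carries over by the usual replacement of equivalence queries with samples [3]. For Theorem 2, take the uniform distribution on the test words. The distinguisher of Lemma 5 needs only a hypothesis with error at most $1/4$.

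## 6 The World of Groups

Let $G$ be a group with a finite generating set that is closed under inverses. It is *virtually nilpotent* if it has a nilpotent subgroup of finite index. By the theorems of Wolf [21] and Gromov [11], the number of products of at most $r$ generators is polynomially bounded in $r$ iff $G$ is virtually nilpotent. We apply this to two families of data types.

### 6.1 Scalarsets with Operations

The data type $\mathsf{Sc}(G)$ has values $G\times\mathbb N$, no constants, and equality as its only predicate. Each generator $o$ is an operation, with $o(g,i)=(og,i)$. So there is an unlimited supply of unrelated values, and the operations satisfy the laws of $G$ and no others. For the trivial group this is a scalarset. We encode group elements as words in the generators, and take the largest encoding length as the size. Definition 1 then requires that the word problem of $G$ be solvable in polynomial time.

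**Theorem 4.** *Let $G$ be a finitely generated group with a polynomial-time word problem. If $G$ is virtually nilpotent, then $\mathsf{Sc}(G)$ is learnable. Otherwise, assuming PRF, it is not. The latter holds already for restricted machines over $\Sigma_4$ in which every guard is $\mathsf{true}$, an equation $p=t(v)$ between the current parameter and a term in one variable, or the negation of such an equation.*

*Proof.* Let $G$ be virtually nilpotent. The $\equiv_r$-class of a tuple $a$ is determined by listing, for all $i$ and $j$, the unique $g\in B(2r)$ with $g(a_i)=a_j$, if there is one. So $\gamma_k(r)\le(\beta(2r)+1)^{k^2}$, and growth is polynomial.

For homogeneity, let $a\equiv_R b$ with $R\ge9M^2$, and let $u$ have length at most $M$. Join two entries $y,y'$ of $(a,u)$ if $g(y)=h(y')$ for some $g,h\in B(M)$. This graph can be computed in polynomial time. Call an entry *attached* if it is connected to an entry of $a$.

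- An attached entry $u_i$ equals $f_i(a_j)$ for some $j$ and some $f_i\in B(2M^2)$. Put $x_i=f_i(b_j)$.
- In each remaining component $C$, choose a root $u_C$ and write its entries as $u_i=f_i(u_C)$ with $f_i\in B(2M^2)$. Put $x_i=f_i(\xi_C)$, where $\xi_C=(1,n_C)$ and the $n_C$ are the smallest distinct numbers that do not occur as second components in $b$.

An atom of depth at most $M$ between attached entries amounts to an atom of depth at most $2M^2+M$ on $a$, so its truth value is preserved. An atom within a remaining component amounts to an equation in $G$, which does not depend on the root. All other atoms are false for both $(a,u)$ and $(b,x)$. Finally $\|x\|\le\|b\|+O(M^2)$. So $\mathsf{Sc}(G)$ is homogeneous, and Theorem 1 applies.

Now suppose that $G$ is not virtually nilpotent. The data type is rigid with $\psi=\mathsf{true}$, so Theorem 2(a) applies. In its reader take $x=v_1$, $y=v_2$ and $w=v_3$. Only the final test $v_2=v_3$ does not have the required form. Replace it by $r$ consecutive inputs $\mathsf{Set}_4(p_4)$, in two ways.

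- In $\mathcal S_F$, each of these inputs has guard $p_4=v_2\wedge v_2=v_3$.
- In $\mathcal S_{F,\kappa}$, for $\kappa\in\{0,1\}^r$, the $j$-th has guard $p_4=v_{2+\kappa_j}$.

The first version is still built from a reader with $\lambda=O(r^2)$. The second has guards of the required form. The two agree on all test words. They can differ on a word only if it contains a block of $r$ such inputs that is read while $v_2\ne v_3$ and whose values spell $\kappa$.

Suppose that a learner handles all $\mathcal S_{F,\kappa}$, and run the distinguisher of Lemma 5 with it, simulating $\mathcal S_F$. This run does not depend on $\kappa$, and its queries spell at most $T$ strings. For uniformly random $\kappa$, it therefore coincides with the run for $\mathcal S_{F,\kappa}$ except with probability $T2^{-r}$, which tends to 0. So keyed functions are accepted with probability at least $2/3-o(1)$. The bound for random functions is unchanged, which contradicts PRF. ∎

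The machines $\mathcal S_{F,\kappa}$ never compare two stored values, and every path through their locations can be executed. Consider a mapper that knows the reader and $\kappa$, but not $F$. It follows the position in the reader, and maps each input to its primitive and the truth value of the current guard. The resulting abstraction is equivalent to a deterministic Mealy machine with $O(J\lambda)$ states and constantly many inputs, which $L^*$ learns in polynomial time [3]. So a small and adequate abstraction exists, but it cannot be found efficiently.

### 6.2 Affine Operations

Let $G$ be a finitely generated group of invertible affine maps of $\mathbb Q^d$. The data type $\mathsf{Aff}(G)$ has values $\mathbb Q^d$, the generators as operations, equality of vectors as its only predicate, and finitely many constants, which include $0$ and the unit vectors. The size of a set is the bit length of the least common denominator of its coordinates, plus the bit length of their largest absolute value, rounded up. This action need not be free, so fixed points require care.

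**Theorem 5.** *If $G$ is virtually nilpotent, then $\mathsf{Aff}(G)$ is learnable. Otherwise, assuming PRF, it is not, even for restricted machines.*

*Proof.* An affine map is determined by its values on $0$ and the unit vectors, and the operations are bijective. So $\mathsf{Aff}(G)$ is rigid, with a guard $\psi$ that equates $d+1$ variables to these constants. Theorem 2(a) gives the second claim.

Let $G$ be virtually nilpotent. The atoms of depth at most $r$ in $k$ variables define polynomially many affine subspaces of $\mathbb Q^{dk}$. The class of a tuple is determined by the intersection of those subspaces that contain it, and this is an intersection of at most $dk$ of them. So growth is polynomial.

For homogeneity, append the constants to $a$ and $b$, and proceed as in Theorem 4. Only the choice of the new roots $\xi_C$ changes. Let $E_C$ be the affine space of all $\xi$ that satisfy those equations
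$$g(f_i(\xi))=h(f_{i'}(\xi)),\qquad g,h\in B(M),\quad u_i,u_{i'}\in C,$$
that hold for $\xi=u_C$. Let $E=\prod_C E_C$. Every choice of roots in $E$ preserves all true atoms, and also the false atoms between attached entries. We claim that each remaining false atom becomes true only on a proper, possibly empty, affine subspace of $E$.

If the atom involves no attached entry, the original roots are a point of $E$ where it is false. Otherwise it has the form $\xi_C=f(b_j)$ with $f\in B(4M^2+2M)$. If this held on all of $E$, then $E_C=\{f(b_j)\}$, and hence also $E_C=\{u_C\}$. The statement $f(b_j)\in E_C$ is a conjunction of atoms in $b_j$ of depth at most $6M^2+3M\le R$. So $f(a_j)\in E_C$, that is, $u_C=f(a_j)$. But then the atom is true for $(a,u)$. This proves the claim.

Let $q=\dim E$. Gaussian elimination gives an affine parametrization of $E$ by $\mathbb Q^q$ whose coefficients have size polynomial in $M$. A proper affine subspace contains at most $q$ of the points with parameters $(t,t^2,\ldots,t^q)$, for $t=1,2,\ldots$ There are polynomially many subspaces to avoid, so trying polynomially many $t$ yields suitable roots, of size polynomial in $M$. Hence $\mathsf{Aff}(G)$ is homogeneous, and Theorem 1 applies. ∎

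Table 1 lists some consequences. In the affine rows, inverses of the operations are included. The first Grigorchuk group has a polynomial-time word problem and grows faster than every polynomial but slower than every exponential [10, 15]. So hardness does not require exponential growth.

In the last row, $C(i)$ holds if digit $i$ of the concatenation of all binary numerals is 1. Every pattern of $r$ digits occurs at a position with $O(r)$ bits, so Theorem 2(b) applies. Here the obstacle is a predicate rather than an operation.

| Values and extra predicates | Operations | Generated group or monoid | Learnable | By |
|---|---|---|---|---|
| $\mathbb Z$, $<$ | $x\pm1$ | cyclic | yes | Theorem 1 |
| $\mathbb Q$ | $x+1$, $-x$ | infinite dihedral | yes | Theorem 5 |
| $\mathbb Q$ | $2x$, $3x$ | abelian | yes | Theorem 5 |
| $\mathbb Q$ | $x+1$, $2x$ | exponential growth | no | Theorem 5 |
| $\mathbb Q^2$ | $(x+1,y)$, $(x,x+y)$ | Heisenberg | yes | Theorem 5 |
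| $\mathbb Q^2$ | $(x+y,y)$, $(x,x+y)$ | $\mathrm{SL}_2(\mathbb Z)$ | no | Theorem 5 |
| bit strings | append 0, append 1 | free monoid | no | Theorem 2(a) |
| $G\times\mathbb N$ | generators of $G$ | Grigorchuk | no | Theorem 4 |
| $\mathbb N$, $C$ | $x+1$ | cyclic monoid | no | Theorem 2(b) |

**Table 1.** Learnability up to a horizon, for fixed signature and width. The negative entries assume PRF.
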